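\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{exmp}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\EP}{\mathcal{N}}
\newcommand{\A}{\mathbf{A}}\newcommand{\B}{\mathbf{B}}\newcommand{\C}{\mathbf{C}}
\newcommand{\G}{\mathbf{G}}\newcommand{\I}{\mathbf{I}}\newcommand{\K}{\mathbf{K}}
\newcommand{\PP}{\mathbf{P}}\newcommand{\V}{\mathbf{V}}\newcommand{\W}{\mathbf{W}}
\newcommand{\X}{\mathbf{X}}\newcommand{\Y}{\mathbf{Y}}\newcommand{\Z}{\mathbf{Z}}
\newcommand{\x}{\mathbf{x}}\newcommand{\y}{\mathbf{y}}
\newcommand{\bv}{\mathbf{v}}\newcommand{\be}{\mathbf{e}}
\newcommand{\La}{\mathbf{\Lambda}}\newcommand{\Ga}{\mathbf{\Gamma}}\newcommand{\Th}{\mathbf{\Theta}}
\newcommand{\Rs}{R_{\text{ID}}^{\text{sep}}}
\newcommand{\Rf}{R_{\text{ID}}^{\text{flag}}}
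\newcommand{\Rk}{R_{\text{ID}}^{\text{KLT}}}

\begin{document}
\title{Similarity Queries for Separately Encoded Gaussian Components: The Value of One Joint Bit}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In compression for similarity identification, a database keeps a short signature of each item and answers queries from it without false negatives. For correlated Gaussian sources, the component-based model of Wu, Wang and Flierl \cite{wwf} applies the Karhunen--Lo\`eve transform (KLT) and then encodes each component separately. In this paper, we ask what is possible when the transform is removed, so that each encoder sees only its own untransformed component. Similarity is quadratic, and items and queries consist of independent blocks with the same nonsingular Gaussian law. We first show that correlation is then useless: the identification rate depends only on the variances. This changes if a single flag bit, computed from the whole item, is stored with the signatures. For two components, we determine the rate region with a flag for every covariance. For any number of components, we determine the identification rate up to an explicit error that vanishes quadratically as the threshold approaches its upper limit. In that limit, for every non-diagonal covariance, the one bit recovers more than half of the rate saved by the KLT, but never all of it. We also give an exact formula for equicorrelated sources, and for stationary sources under a spectral condition. The condition holds at all thresholds when the spectrum varies by at most a factor of two.
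\end{abstract}

\section{Introduction}
A similarity query asks for all items of a database that lie within a given distance of a query sequence. When only compressed signatures are consulted, the answer for each item is \emph{no} or \emph{maybe}, and \emph{no} must never be wrong. The \emph{identification rate} is the least signature rate at which the probability of \emph{maybe} can be made to vanish.

Identification from compressed data goes back to Ahlswede, Yang and Zhang \cite{ayz}. Ingber, Courtade and Weissman \cite{icw} found the identification rate of i.i.d.\ Gaussian sources, and \cite{steiner} treats finite blocklengths. For discrete memoryless sources, Ingber and Weissman \cite{iw} expressed the rate through a transport distance. For correlated Gaussian sources, Wu, Wang and Flierl \cite{wwf} proposed a KLT followed by one identification system per component, and obtained a reverse water-filling formula.

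The component systems of \cite{wwf} are separate, but the transform in front of them needs all components in one place. If the components come from different sensors, or sit in different shards of a database, each must be encoded as it is. For mean-square reconstruction, separate encoding is a classical subject. The standard scheme is due to Berger and Tung \cite{berger,tung}. It loses nothing against a joint encoder at high resolution \cite{zb}, and it is optimal for the Gaussian CEO problem \cite{oohama,ptr} and for two Gaussian encoders \cite{wtv}; see \cite{wcw} for more encoders. We know of no earlier treatment of separate encoding for similarity identification. The converses just cited do not apply to it, because an identification scheme is not required to reconstruct anything.

In this paper, we study the component-based model without its transform. We prove the following.
\begin{itemize}
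\item With separate signatures alone, the rate is the same as if the components were independent (Theorem~\ref{th:sep}).
\item With one extra bit that depends on the whole item, the rate region of two components is a Berger--Tung region in which the error covariance $\K$ is charged $\tr(\K^{1/2}\C\K^{1/2})^{1/2}$, where $\C$ is the source covariance (Theorem~\ref{th:two}).
\item For any number of components, the rate with this bit is $\log(\kappa/\Delta)+O(\Delta^2)$. Here $2\Delta$ is the distance of the threshold from its upper limit, and $\kappa$ is given by a matrix scaling problem (Theorem~\ref{th:high}). Unless $\C$ is diagonal, for small $\Delta$ the one bit saves a number of bits linear in the blocklength. Yet a loss against the KLT persists as $\Delta\to0$, in contrast to mean-square reconstruction (Corollary~\ref{cor}).
\item For circulant and stationary sources that satisfy an explicit condition, an exact parametric formula takes the place of reverse water-filling (Theorems~\ref{th:circ} and~\ref{th:mem}).
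\end{itemize}

Our converse constructs a query that is independent of the signatures but close to the item. It uses several known ideas. An auxiliary observation that makes the components conditionally independent is used in \cite{wtv,wcw}, and the accompanying entropy power argument comes from \cite{oohama,ptr}. Weakening the test channels to absorb the slack of an outer bound is in the spirit of \cite{cw}. The entropy bound on correlation with a Gaussian vector can be found in \cite{bwo}. Brownian couplings are a standard route to such bounds \cite{lehec}, and the recent papers \cite{mmse1,mmse2} relate maximal Gaussian correlation to estimation in Gaussian noise.

The paper is organized as follows. Section II defines the problem. Section III treats multivariate Gaussian sources, and Section IV treats sources with memory. Section V compares the rates with that of the KLT, and Section VI concludes.

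{\itshape Vectors and matrices are set in boldface. Logarithms are natural unless bits are mentioned. The symbols $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ denote the entrywise Euclidean inner product and norm, and $\preceq$ is the positive semidefinite order. For a random vector $\V\in\mathbb R^N$, the conditional entropy power is $\EP(\V|Q)=e^{2h(\V|Q)/N}/(2\pi e)$. The entropy power inequality (EPI) states that $\EP(\cdot|Q)$ is superadditive over summands that are independent given $Q$ \cite{egk}. All maps are Borel measurable.}

\section{Quadratic Similarity Queries with Separate Encoders}
Let $\C$ be a positive definite $M\times M$ matrix with diagonal entries $\sigma_m^2$, eigenvalues $\xi_j$ and orthonormal eigenvectors $\be_j$. The item $\X$ and the query $\Y$ are independent $M\times N$ matrices whose columns are i.i.d.\ zero-mean Gaussian with covariance $\C$. The $m$th row $\X_m$ is the $m$th \emph{component}. Two matrices are \emph{$D$-similar} if
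\[
d(\x,\y)=\frac{1}{MN}\|\x-\y\|^2\le D .
\]
Since $d(\X,\Y)\to 2\tr\C/M$, we assume $0<D<2\tr\C/M$ and write
\[
\Delta=\frac{\tr\C}{M}-\frac D2 .
\]

A scheme consists of signature assignments $T_m:\mathbb R^N\to\{1,\dots,L_m\}$, a \emph{flag} $f$ defined on $\mathbb R^{M\times N}$ with $L_0$ values, and a query function $g$. It is \emph{$D$-admissible} if
\[
g\big(T_1(\x_1),\dots,T_M(\x_M),f(\x),\y\big)=\text{maybe}
\]
for every $D$-similar pair $(\x,\y)$. The encoders do not see the flag. We write $U_m=T_m(\X_m)$, $U=(U_1,\dots,U_M)$ and $\bar H=H(U)/N$.

A rate vector $(R_1,\dots,R_M)$ is \emph{$D$-achievable} if there are $D$-admissible schemes with $\limsup_N\frac1N\log L_m\le R_m$ and $\Pr\{\text{maybe}\}\to0$ as $N\to\infty$. The infimum of $\frac1M\sum_mR_m$ is denoted by $\Rs(D)$ when there is no flag ($L_0=1$), and by $\Rf(D)$ when the flag is one bit ($L_0=2$). Every converse that we prove for one bit also holds for flags of $o(N)$ bits.

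\section{Identification Rates of Multivariate Gaussian Sources}
\subsection{A Coupling Inequality}
We begin with a tool for all the converses. Part (ii) is the bound of \cite[Theorem 2.3]{bwo}.

\begin{lemma}\label{lem:sinh}
Let $\V\in\mathbb R^N$ have finite second moment, and let $Q$ be a random variable.
\begin{enumerate}
\item[(i)] Let $(\B_t)_{0\le t\le1}$ be a standard Brownian motion in $\mathbb R^N$, independent of $(\V,Q)$. Put $\Z=\V+\B_1$ and $\iota=I(\V;\Z|Q)/N$. There is a standard Gaussian vector $\G$, independent of $Q$ and determined by $Q$, $\Z$ and the bridge $(\B_t-t\B_1)$, such that $\E\langle\V,\G\rangle\ge2N\sinh\iota$.
\item[(ii)] Let $h(\V|Q)$ be finite and $\delta>0$. There is a standard Gaussian vector $\G$, independent of $Q$ and determined by $\V$, $Q$ and independent noise, such that $\E\langle\V,\G\rangle\ge N(\sqrt{\EP(\V|Q)}-\delta)$.
\end{enumerate}
\end{lemma}
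\begin{proof}
Put $\Z_t=t\V+\B_t=t\Z+(\B_t-t\B_1)$. Let $\mathcal F_t$ be generated by $Q$ and $(\Z_s)_{s\le t}$, and let $\hat\V_t=\E[\V|\mathcal F_t]$. By the innovations theorem \cite{fkk}, $\tilde\B_t=\Z_t-\int_0^t\hat\V_s\,ds$ is a standard $(\mathcal F_t)$-Brownian motion, so it is independent of $Q$. By Duncan's theorem \cite{duncan},
\[
\iota(t):=\frac1N I(\V;\Z_t|Q)=\frac1{2N}\int_0^t\E\|\V-\hat\V_s\|^2ds .
\]
Put $a=e^{2\iota}-1$. The vector $\Z_t/t$ is $\Z$ plus independent Gaussian noise of variance $1/t-1$. Hence the EPI gives $e^{2\iota(t)}=t\,\EP(\Z_t/t\,|Q)\ge1+at$.

Let $\varphi(t)=\sqrt{1+a}/(1+at)$. Then $\int_0^1\varphi^2=1$, so $\G=\int_0^1\varphi\,d\tilde\B$ is standard Gaussian. Since $d\tilde\B_t=(\V-\hat\V_t)dt+d\B_t$,
\[
\frac1N\E\langle\V,\G\rangle=2\int_0^1\varphi(t)\,d\iota(t)\ge\int_0^1\varphi(t)\,d\log(1+at)=\frac a{\sqrt{1+a}}=2\sinh\iota .
\]
The inequality follows on integrating by parts, because $\varphi$ is positive and nonincreasing.

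For (ii), apply (i) to $\V/\delta$, and use $e^{\iota}\ge\sqrt{\EP(\V|Q)}/\delta$ and $2\sinh\iota\ge e^\iota-1$.
\end{proof}

\subsection{The Model without a Flag}
Without a flag, the items that share a signature form a product set. Admissibility protects every point of that set, however unlikely.

\begin{theorem}\label{th:sep}
Without a flag, $(R_1,\dots,R_M)$ is $D$-achievable if
\begin{equation}\label{eq:sep}
D<\frac2M\sum_{m=1}^M\sigma_m^2\big(1-e^{-R_m}\big),
\end{equation}
and is not $D$-achievable if the reverse strict inequality holds. Hence
\begin{equation}\label{eq:wf}
\Rs(D)=\frac1M\sum_m\max\Big(0,\log\frac{\sigma_m^2}{\tau}\Big),\qquad\text{where}\quad\Delta=\frac1M\sum_m\min(\tau,\sigma_m^2).
\end{equation}
\end{theorem}
\begin{proof}
Assume (\ref{eq:sep}). For the components with $R_m>0$, choose thresholds $0<D_m<2\sigma_m^2(1-e^{-R_m})$ with sum $MD$. By \cite[Corollary 1]{icw}, each has $D_m$-admissible schemes of rate $R_m$ with vanishing $\Pr\{\text{maybe}\}$. Answer \emph{maybe} if at least one of them does. A $D$-similar pair is $D_m$-similar in at least one of these components, so the rule is admissible. The union bound gives $\Pr\{\text{maybe}\}\to0$.

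Conversely, let $\rho_m$ be the Euclidean distance from $\Y_m$ to the cell $T_m^{-1}(U_m)$. Take $\G$ from Lemma~\ref{lem:sinh}(ii) with $\V=\X_m$ and $Q=U_m$. The pair $(U_m,\sigma_m\G)$ has the law of $(U_m,\Y_m)$, and $\X_m$ lies in the cell, so $\E\rho_m^2\le\E\|\X_m-\sigma_m\G\|^2$. Using $\EP(\X_m|U_m)\ge\sigma_m^2L_m^{-2/N}$ and letting $\delta\to0$, we get
\[
\E\rho_m^2\le2N\sigma_m^2\big(1-L_m^{-1/N}\big).
\]
The squared distance from $\Y$ to the product of the cells is $\sum_m\rho_m^2$, and it is at least $MND$ whenever the answer is \emph{no}. Thus $MND(1-\Pr\{\text{maybe}\})\le\sum_m\E\rho_m^2$, which proves the converse. Minimizing $\sum_mR_m$ under the convex constraint (\ref{eq:sep}) gives (\ref{eq:wf}).
\end{proof}

\subsection{$D$-admissible Schemes with a Flag}
For $\La=\operatorname{diag}(\lambda_1,\dots,\lambda_M)\succeq0$, define
\[
\K_\La=(\C^{-1}+\La)^{-1},\qquad r(\La)=\tfrac12\log\det(\I+\La\C).
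\]
These are the error covariance and the mutual information of the test channels that add unit Gaussian noise to $\sqrt{\lambda_m}X_m$. Let $\La_S$ keep only the entries indexed by $S$. The Berger--Tung region $\mathcal B(\La)$ consists of the rate vectors with
\[
\sum_{m\in S}R_m\ge r(\La)-r(\La_{S^c})\quad\text{for all }S\subseteq\{1,\dots,M\}.
\]
Its corner points have sum $r(\La)$. For $\K\succ0$, define
\begin{equation}\label{eq:FW}
F(\K)=\tr(\K^{1/2}\C\K^{1/2})^{1/2},\qquad \W=\K^{-1/2}(\K^{1/2}\C\K^{1/2})^{1/2}\K^{-1/2}.
\end{equation}
Then $\W\K\W=\C$ and $F(\K)=\tr\W\K=\tr\W^{-1}\C$. Also $F(\K)=\tr(\C^{1/2}\K\C^{1/2})^{1/2}$, so $F$ is strictly increasing.

\begin{lemma}\label{lem:ach}
If $F(\K_\La)<M\Delta$, then every vector in $\mathcal B(\La)$ is $D$-achievable with a one-bit flag. In particular, $\Rf(D)\le r(\La)/M$.
\end{lemma}
\begin{proof}
Take $F$ and $\W$ from (\ref{eq:FW}) with $\K=\K_\La$, and choose $\delta>0$ with $2F+3\delta<2M\Delta$. The Berger--Tung theorem \cite{berger,tung,egk} gives separate encoders with the required asymptotic rates and an estimate $\hat\X$, a function of $U$, with $\frac1N\E\|\W^{1/2}(\X-\hat\X)\|^2\le F+o(1)$. By repeating a code on many sub-blocks and using the law of large numbers, we may assume that this weighted error is at most $F+\delta$ with probability tending to one.

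Set $f(\x)=1$ if
\[
\|\x\|^2\ge N(\tr\C-\delta)\quad\text{and}\quad\|\W^{1/2}(\x-\hat\x)\|^2\le N(F+\delta),
\]
and $f(\x)=0$ otherwise. Answer \emph{no} exactly when $f(\x)=1$ and
\begin{equation}\label{eq:rule}
\|\y\|^2-2\langle\hat\x,\y\rangle-\|\W^{-1/2}\y\|^2\ge N(\tr\C-F-\delta).
\end{equation}
Since $2\langle\x-\hat\x,\y\rangle\le\|\W^{1/2}(\x-\hat\x)\|^2+\|\W^{-1/2}\y\|^2$, the answer \emph{no} implies
\[
\|\x-\y\|^2\ge N(2\tr\C-2F-3\delta)>MND .
\]
So the scheme is admissible. The flag equals $1$ with probability tending to one. Moreover $\langle\hat\X,\Y\rangle/N\to0$ in probability, because $\hat\X$ is independent of $\Y$ and $\|\hat\X\|^2/N$ is bounded in probability. Hence (\ref{eq:rule}) also holds with probability tending to one.
\end{proof}

The flag certifies that the joint decoding of the signatures has succeeded. If it is omitted, a vanishing fraction of items is unprotected, while all other items still have no false negative for any query. Conversely, a scheme with this weaker guarantee becomes admissible once its unprotected items are flagged. Our results for one bit therefore also hold for that model.

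\subsection{$D$-achievable Condition}
Define the \emph{overlap} of the encoders by
\[
\Omega=\sup\frac1N\E\langle\X,\tilde\Y\rangle ,
\]
where $\tilde\Y$ has the law of $\Y$ and is independent of $U$, but may depend on $\X$.

\begin{lemma}\label{lem:overlap}
For $D$-admissible schemes with $\log L_0=o(N)$ and $\Pr\{\text{maybe}\}\to0$, we have $\limsup_N\Omega\le M\Delta$.
\end{lemma}
\begin{proof}
Call a nonempty cell $\{\x:(T_m(\x_m))_m=u,\ f(\x)=\ell\}$ good if $\Pr\{g(u,\ell,\Y)=\text{maybe}\}\le1/2$. The item lies outside the good cells with probability at most $2\Pr\{\text{maybe}\}$. The distance from $\Y$ to a good cell is at least $\sqrt{MND}$ with probability at least $1/2$. Fix $0<D'<D$. By Gaussian concentration, this distance is at most $\sqrt{MND'}$ with probability at most $e^{-cN}$, where $c=M(\sqrt D-\sqrt{D'})^2/(2\xi_{\max})$. Conditioning on $U$ and summing over the flag values gives, for every permitted $\tilde\Y$,
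\[
\Pr\{d(\X,\tilde\Y)\le D'\}\le2\Pr\{\text{maybe}\}+L_0e^{-cN}\to0 .
\]
Hence $2\tr\C-2\Omega\ge MD'(1-o(1))$. Let $D'\uparrow D$.
\end{proof}

We next bound $\Omega$ from below. Choose vectors $\bv_1,\dots,\bv_J\in\mathbb R^M$ such that
\[
\Th=\C^{-1}+\sum_j\bv_j\bv_j^T\quad\text{is diagonal}.
\]
Let $\V_j=\bv_j^T\X$, let $\Z_j$ be $\V_j$ plus independent standard Gaussian noise, and let $\Z=(\Z_1,\dots,\Z_J)$. Given $\Z$, the columns of $\X$ are independent Gaussian vectors with covariance $\Th^{-1}$, so the components are independent. Because the encoders are separate, the components remain independent given $(U,\Z)$. Put
\begin{equation}\label{eq:gamma}
\iota_j=\frac1NI(\V_j;\Z_j|U,\Z_{<j}),\qquad
\gamma_m=\EP(\X_m|U,\Z)=\frac{e^{-2H(U_m|\Z)/N}}{\Theta_{mm}},\qquad\Ga=\operatorname{diag}(\gamma_m).
\end{equation}

\begin{lemma}\label{lem:three}
For all separate encoders and all $N$,
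\begin{align}
\bar H&=\tfrac12\log\det\C-\tfrac12\log\det\Ga-\sum_j\iota_j,\label{eq:a}\\
e^{-2\iota_j}&\le1-\bv_j^T\Ga\bv_j .\label{eq:b}
\end{align}
If $\A$ is an $M\times M$ matrix with nonnegative diagonal, $c_j\ge0$, and $\A\A^T+\sum_jc_j^2\bv_j\bv_j^T\preceq\C$, then
\begin{equation}\label{eq:c}
\Omega\ge\sum_mA_{mm}\sqrt{\gamma_m}+2\sum_jc_j\sinh\iota_j .
\end{equation}
\end{lemma}
\begin{proof}
We have $H(U)=h(\X)-h(\X|U,\Z)-I(\X;\Z|U)$. Conditional independence and the chain rule turn this into (\ref{eq:a}).

Inequality (\ref{eq:b}) is trivial if $\bv_j=0$. Otherwise put $Q=(U,\Z_{<j})$. The EPI gives
\[
e^{2\iota_j}=\EP(\Z_j|Q)\ge1+\EP(\V_j|Q)=1+e^{2\iota_j}\EP(\V_j|Q,\Z_j).
\]
Further conditioning and a second use of the EPI give $\EP(\V_j|Q,\Z_j)\ge\EP(\V_j|U,\Z)\ge\bv_j^T\Ga\bv_j$. This proves (\ref{eq:b}).

For (\ref{eq:c}), take $\G_j$ from Lemma~\ref{lem:sinh}(i) with $\V=\V_j$ and $Q=(U,\Z_{<j})$. The bridges are independent of each other and of $(\X,\Z)$. So $\G_j$ is independent of the collection formed by $U$, $\Z_{<j}$ and the earlier bridges, and this collection determines the earlier $\G_i$. Thus $U,\G_1,\dots,\G_J$ are independent.

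Next take $\G'_m$ from Lemma~\ref{lem:sinh}(ii) with $\V=\X_m$ and $Q=(U,\Z)$, using fresh noise for each $m$. Given $(U,\Z)$, the pairs $(\X_m,\G'_m)$ are independent and each $\G'_m$ is standard Gaussian. Hence the matrix $\G'$ with rows $\G'_m$ is standard Gaussian and independent of $(U,\G_1,\dots,\G_J)$, and $\E\langle\X_l,\G'_m\rangle=0$ for $l\ne m$.

Regard each $\G_j$ as a row. Let $\tilde\Y$ be $\A\G'+\sum_jc_j\bv_j\G_j$ plus independent Gaussian noise that brings the covariance of each column up to $\C$. Then $\tilde\Y$ is permitted in the definition of $\Omega$, and
\[
\E\langle\X,\tilde\Y\rangle=\sum_mA_{mm}\E\langle\X_m,\G'_m\rangle+\sum_jc_j\E\langle\V_j,\G_j\rangle .
\]
Apply Lemma~\ref{lem:sinh} and let $\delta\to0$.
\end{proof}

\subsection{Rate Region of Two Components}
For $M=2$, we have $F(\K)^2=\tr\C\K+2\sqrt{\det\C\K}$. With $r_m(\lambda)=\frac12\log(1+\lambda\sigma_m^2)$, the region $\mathcal B(\La)$ is
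\[
R_1\ge r(\La)-r_2(\lambda_2),\qquad R_2\ge r(\La)-r_1(\lambda_1),\qquad R_1+R_2\ge r(\La).
\]

\begin{theorem}\label{th:two}
Let $M=2$ and $R_1,R_2\ge0$, and put
\[
D^*=\tr\C-\min\big\{F(\K_\La):(R_1,R_2)\in\mathcal B(\La)\big\}.
\]
The pair $(R_1,R_2)$ is $D$-achievable with a one-bit flag if $D<D^*$. If $D>D^*$, it is not $D$-achievable even with a flag of $o(N)$ bits.
\end{theorem}
\begin{proof}
Since $2\Delta=\tr\C-D$, achievability is Lemma~\ref{lem:ach}. For the converse, fix encoders of blocklength $N$ and write $R_m=\frac1N\log L_m$. We will find $\La$ with
\begin{equation}\label{eq:goal}
(R_1,R_2)\in\mathcal B(\La)\quad\text{and}\quad\Omega\ge F(\K_\La).
\end{equation}
Along a sequence of schemes these matrices are bounded, since $r(\La)\le R_1+R_2$. A convergent subsequence and Lemma~\ref{lem:overlap} then give $D\le D^*$.

If $C_{12}=0$, use (\ref{eq:c}) with $J=0$ and $\A=\C^{1/2}$. It gives $\Omega\ge\sum_m\sigma_m^2e^{-R_m}$, which is (\ref{eq:goal}) with $r_m(\lambda_m)=R_m$. Otherwise we may assume $C_{12}>0$, after changing the sign of one component of both item and query. Then $b=-(\C^{-1})_{12}>0$. For each $\alpha>0$, Lemma~\ref{lem:three} applies with $J=1$ and
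\[
\bv=\sqrt b\,(\alpha^{1/2},\alpha^{-1/2})^T .
\]

\emph{Step 1: a test channel for each $\alpha$.} Put $\La^+=\Ga^{-1}-\Th$, which is diagonal and nonnegative by (\ref{eq:gamma}). Since $\C^{-1}+\La^+=\Ga^{-1}-\bv\bv^T$, relations (\ref{eq:a}) and (\ref{eq:b}) give
\[
\bar H\le\tfrac12\log\frac{(1-\bv^T\Ga\bv)\det\C}{\det\Ga}=r(\La^+).
\]
Replacing $T_{3-m}$ by a constant leaves $\lambda_m^+$ unchanged and makes $\lambda_{3-m}^+$ zero. The same inequality therefore gives $H(U_m)/N\le r_m(\lambda_m^+)$.

Define the diagonal matrix $\La^-$ by $r_m(\lambda_m^-)=\max(0,\bar H-R_{3-m})$. This value is at most $H(U_m)/N$, so $\La^-\preceq\La^+$. Hadamard's inequality and $\bar H\le R_1+R_2$ give
\[
r(\La^-)\le r_1(\lambda_1^-)+r_2(\lambda_2^-)\le\bar H .
\]
As $r$ is strictly increasing, the segment from $\La^-$ to $\La^+$ contains exactly one point $\La$ with $r(\La)=\bar H$. It satisfies $R_{3-m}\ge\bar H-r_m(\lambda_m^-)\ge r(\La)-r_m(\lambda_m)$, so $(R_1,R_2)\in\mathcal B(\La)$.

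The law of $(\X,\Z)$ is continuous in $\alpha$ in total variation, and $U_m$ has finite range. Hence $H(U_m|\Z)$ and $\La^+$ are continuous in $\alpha$. By uniqueness, so is $\La$.

\emph{Step 2: the choice of $\alpha$.} Let $\K=\K_\La$. The off-diagonal entry of $\K^{-1}$ is $-b$, so $\K$ has positive entries. Thus $\C\K\bv$ is a positive combination of the columns of $\C$, and the continuous map
\[
\alpha\mapsto(\C\K\bv)_1/(\C\K\bv)_2
\]
takes values in $[C_{12}/C_{22},\,C_{11}/C_{12}]$. It has a fixed point in this interval, and we fix that $\alpha$. Now $\bv$ is a positive eigenvector of the positive matrix $\C\K$. By Perron's theorem, it belongs to the largest eigenvalue, which we call $\mu^2$ with $\mu>0$. With $\W$ from (\ref{eq:FW}), the matrix $\W\K$ is similar to a positive definite matrix and its square is $\C\K$. Therefore
\begin{equation}\label{eq:perron}
\W\K\bv=\mu\bv,\qquad\W\preceq\mu\K^{-1}.
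\end{equation}

\emph{Step 3: the overlap.} Put $a=\bv^T\K\bv$ and
\[
\Ga'=(\Th+\La)^{-1}=\K-\frac{\K\bv\bv^T\K}{1+a}.
\]
This matrix is diagonal, with $\Ga\preceq\Ga'\preceq\K$ and $\det\K=(1+a)\det\Ga'$. Let $\epsilon_m=\frac12\log(\gamma'_m/\gamma_m)\ge0$ and $\epsilon=\epsilon_1+\epsilon_2$. From $\bar H=r(\La)$ and (\ref{eq:a}), we get $\iota_1=\frac12\log(1+a)+\epsilon$. From (\ref{eq:perron}),
\[
\C=\W\Ga'\W+\frac{\mu^2}{1+a}\bv\bv^T,\qquad F(\K)=\sum_mW_{mm}\gamma'_m+\frac{\mu a}{1+a}.
\]
So (\ref{eq:c}) applies with $\A=\W\Ga'^{1/2}$ and $c_1=\mu/\sqrt{1+a}$. It yields
\[
\Omega\ge\sum_mW_{mm}\gamma'_me^{-\epsilon_m}+\mu\Big(e^{\epsilon}-\frac{e^{-\epsilon}}{1+a}\Big)
\ge F(\K)+\sum_m(\mu-W_{mm}\gamma'_m)\epsilon_m .
\]
Finally $\W\preceq\mu\K^{-1}\preceq\mu\Ga'^{-1}$, so $W_{mm}\gamma'_m\le\mu$. This proves (\ref{eq:goal}).
\end{proof}

\subsection{Identification Rate $\Rf$ for $M$ Components}
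Define
\begin{equation}\label{eq:kappa}
\nu=\min\Big\{\frac{F(\Ga)}M:\ \Ga\succ0\text{ diagonal},\ \det\Ga=1\Big\},\qquad\kappa=\nu\,(\det\C)^{1/(2M)} .
\end{equation}
The minimum is attained, because $F(\Ga)\ge\sqrt{\xi_{\min}}\tr\Ga^{1/2}$.

\begin{theorem}\label{th:high}
For every $M$, every $\C\succ0$ and every $0<D<2\tr\C/M$,
\begin{equation}\label{eq:high}
-\frac{\Delta^2}{32\,\xi_{\min}^2}\ \le\ \Rf(D)-\log\frac\kappa\Delta\ \le\ \frac{\Delta^2}{2\,\xi_{\min}^2}.
\end{equation}
\end{theorem}
\begin{proof}
For diagonal $\Ga\succ0$, write $\PP=(\Ga^{1/2}\C\Ga^{1/2})^{1/2}$, so that $F(\Ga)=\tr\PP$.

We first prove the upper bound. Differentiation gives $\partial F/\partial\log\gamma_m=P_{mm}/2$, so $\PP$ has constant diagonal at a minimizer in (\ref{eq:kappa}). Rescale the minimizer so that $P_{mm}=\Delta$. Then $F(\Ga)=M\Delta$ and $(\det\Ga)^{1/(2M)}=\Delta/\nu$. Since the square root is operator monotone, $\PP\succeq\sqrt{\xi_{\min}}\,\Ga^{1/2}$, and so $\gamma_m\le\Delta^2/\xi_{\min}$. Take $\La=\Ga^{-1}$. Then $\K_\La\prec\Ga$, so Lemma~\ref{lem:ach} applies, and
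\[
r(\La)=\tfrac12\log\frac{\det\C}{\det\Ga}+\tfrac12\log\det(\I+\Ga\C^{-1})\le M\log\frac\kappa\Delta+\frac{M\Delta^2}{2\xi_{\min}^2}.
\]

For the lower bound, use Lemma~\ref{lem:three} with $\bv_j=\sqrt{s_j}\,\be_j$ and $s_j=1/\xi_{\min}-1/\xi_j$. Now $\Ga$ is given by (\ref{eq:gamma}). Note that $4\xi_{\min}^2s_j\le\xi_j$. For $0\le\theta\le\pi/2$, we may therefore take $\A=\cos\theta\,\Ga^{-1/2}\PP$ and $c_j=2\xi_{\min}\sin\theta$ in (\ref{eq:c}), which gives
\[
\Omega\ge F(\Ga)\cos\theta+4\xi_{\min}\sin\theta\sum_j\iota_j .
\]
Put $t=\Omega/M$ and $\bar\iota=\frac1M\sum_j\iota_j$. Optimizing $\theta$ and using the definition of $\nu$, we get
\[
t^2\ge\nu^2(\det\Ga)^{1/M}+16\,\xi_{\min}^2\bar\iota^{\,2}.
\]
By (\ref{eq:a}),
\[
\frac{\bar H}M\ge\log\kappa-\tfrac12\log\big(t^2-16\xi_{\min}^2\bar\iota^{\,2}\big)-\bar\iota
\ge\log\frac\kappa t+\frac{8\xi_{\min}^2\bar\iota^{\,2}}{t^2}-\bar\iota
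\ge\log\frac\kappa t-\frac{t^2}{32\xi_{\min}^2}.
\]
The right side decreases in $t$, and $\limsup_Nt\le\Delta$ by Lemma~\ref{lem:overlap}.
\end{proof}

\section{Identification Rates of Gaussian Sources with Memory}
For shift-invariant sources, the natural test channel is $\La=\lambda\I$. We now give conditions under which it is optimal. Fix $\lambda>0$ and define
\[
w(\xi)=\sqrt{1+\lambda\xi},\qquad k(\xi)=\frac{\xi}{1+\lambda\xi}.
\]
The functions $w$, $k$ and $wk$ are increasing. With $w_j=w(\xi_j)$ and $k_j=k(\xi_j)$, we have $F(\K_{\lambda\I})=\sum_jw_jk_j$ and $r(\lambda\I)=\sum_j\log w_j$.

\begin{lemma}\label{lem:tangent}
Let $0<\xi_0\le\xi_{\min}$ and $k_0=k(\xi_0)$. Let $\beta>0$ satisfy
\begin{equation}\label{eq:cond}
\beta\le w_j(k_j+k_0)\quad\text{whenever }\xi_j>\xi_0 ,
\end{equation}
and put $\psi=\beta k-wk^2$. Then all separate encoders satisfy
\[
\Omega+\beta\bar H\ge\sum_{j=1}^M(w_jk_j+\beta\log w_j)-\frac{\max(1,\log w(\xi_0))}{k_0}\sum_{m=1}^M|\psi(\C)_{mm}| .
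\]
\end{lemma}
\begin{proof}
Use Lemma~\ref{lem:three} with $\bv_j=\sqrt{s_j}\,\be_j$ and $s_j=1/\xi_0-1/\xi_j=1/k_0-1/k_j$. Then $\gamma_m\le\xi_0$. Put
\[
\epsilon_m=\min\Big(1,\tfrac12\log\frac{k_0}{\gamma_m}\Big),\qquad\bar\epsilon_j=\sum_m(\be_j)_m^2\,\epsilon_m,\qquad\eta_j=\iota_j-\tfrac12\log\frac{k_j}{k_0}.
\]
We have $-\log w(\xi_0)\le\epsilon_m\le1$, as well as $\gamma_m\ge k_0(1-2\epsilon_m)$ and $\sqrt{\gamma_m}\ge\sqrt{k_0}(1-\epsilon_m)$.

By (\ref{eq:b}), $1-2\eta_j\le e^{-2\eta_j}\le1+2s_jk_j\bar\epsilon_j$. Hence
\[
\zeta_j:=\eta_j+(k_j/k_0-1)\bar\epsilon_j\ge0 .
\]
If $\xi_j=\xi_0$, then $\bv_j=0$ and $\zeta_j=0$. By (\ref{eq:a}),
\begin{equation}\label{eq:t1}
\bar H-\sum_j\log w_j\ge\sum_j(\bar\epsilon_j-\eta_j)=\sum_j\Big(\frac{k_j}{k_0}\bar\epsilon_j-\zeta_j\Big).
\end{equation}

In (\ref{eq:c}), take $\A=\sqrt{k_0}\,w(\C)$ and $c_j=w_j\sqrt{k_jk_0}$. This is allowed because $k_0w_j^2+c_j^2s_j=\xi_j$. Since $\sinh$ is convex on $[0,\infty)$, its tangent at $\frac12\log(k_j/k_0)$ gives $2c_j\sinh\iota_j\ge w_j[k_j-k_0+(k_j+k_0)\eta_j]$. Therefore
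\begin{equation}\label{eq:t2}
\Omega-\sum_jw_jk_j\ge\sum_jw_j\big[(k_j+k_0)\eta_j-k_0\bar\epsilon_j\big]=\sum_j\Big(w_j(k_j+k_0)\zeta_j-\frac{w_jk_j^2}{k_0}\bar\epsilon_j\Big).
\end{equation}
Add $\beta$ times (\ref{eq:t1}) to (\ref{eq:t2}). The terms in $\zeta_j$ are nonnegative by (\ref{eq:cond}). The others sum to $k_0^{-1}\sum_j\psi(\xi_j)\bar\epsilon_j=k_0^{-1}\sum_m\psi(\C)_{mm}\epsilon_m$, and the bounds on $\epsilon_m$ finish the proof.
\end{proof}

\begin{theorem}\label{th:circ}
Let $\C$ be circulant and $\lambda>0$. Suppose that (\ref{eq:cond}) holds with $\xi_0=\xi_{\min}$ and $\beta=\sum_jw_jk_j^2/\sum_jk_j$. Then
\begin{equation}\label{eq:circ}
\Rf(D)=\frac1{2M}\sum_j\log(1+\lambda\xi_j)\quad\text{at}\quad D=\frac2M\sum_j\xi_j\Big(1-\frac1{\sqrt{1+\lambda\xi_j}}\Big).
\end{equation}
The condition holds for all $\lambda$ if $\xi_{\max}\le\xi_j+\xi_{\min}$ whenever $\xi_j>\xi_{\min}$. In particular, (\ref{eq:circ}) gives the whole curve for any number of components with equal variances and equal correlations.
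\end{theorem}
\begin{proof}
The matrix $\psi(\C)$ is circulant and has trace zero, so its diagonal vanishes. At the stated threshold, $M\Delta=\sum_jw_jk_j$. Lemmas~\ref{lem:overlap} and~\ref{lem:tangent} therefore give $\liminf_N\bar H\ge\sum_j\log w_j$. Lemma~\ref{lem:ach}, with $\La=\lambda'\I$ and $\lambda'\downarrow\lambda$, gives the matching upper bound.

The sufficient condition follows from
\begin{equation}\label{eq:suff}
\beta\le\frac{\xi_{\max}}{w(\xi_{\max})},\qquad w_j(k_j+k_0)\ge\frac{\xi_j}{w_j}+\frac{\xi_0}{w(\xi_0)}\ge\frac{\xi_j+\xi_0}{w(\xi_{\max})}.
\end{equation}
An equicorrelated covariance is circulant with at most two distinct eigenvalues, so it satisfies this condition.
\end{proof}

Now let $\C_M$ be the covariance of $M$ consecutive samples of a zero-mean stationary Gaussian process. We assume that the autocovariance is absolutely summable and that the power spectral density $\Phi$ is positive, with extreme values $\Phi_{\min}$ and $\Phi_{\max}$. Each of the $M$ positions has its own encoder, which sees that position in $N$ independent blocks. As in \cite{wwf}, we let $M\to\infty$ after $N\to\infty$. For a function $p$, write $\overline p=\frac1{2\pi}\int_{-\pi}^\pi p(\Phi(\omega))\,d\omega$.

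\begin{theorem}\label{th:mem}
For such a process, the following statements hold.
\begin{enumerate}
\item[(i)] As $M\to\infty$, every limit point of $\Rf(D)$ satisfies (\ref{eq:high}), with $\xi_{\min}$ replaced by $\Phi_{\min}$ and $\kappa$ replaced by
\[
\kappa_\Phi=\Big(\frac1{2\pi}\int_{-\pi}^\pi\sqrt{\Phi(\omega)}\,d\omega\Big)\exp\Big(\frac1{4\pi}\int_{-\pi}^\pi\log\Phi(\omega)\,d\omega\Big).
\]
\item[(ii)] Suppose that $\lambda>0$ satisfies $\overline{wk^2}/\overline k\le2\Phi_{\min}/\sqrt{1+\lambda\Phi_{\min}}$. Then
\[
\lim_{M\to\infty}\Rf(D)=\frac1{4\pi}\int_{-\pi}^\pi\log(1+\lambda\Phi(\omega))\,d\omega
\quad\text{at}\quad
D=\frac1\pi\int_{-\pi}^\pi\Phi(\omega)\Big(1-\frac1{\sqrt{1+\lambda\Phi(\omega)}}\Big)d\omega .
\]
The condition holds for all $\lambda$ if $\Phi_{\max}\le2\Phi_{\min}$. It holds for all large $\lambda$ if $\frac1{2\pi}\int_{-\pi}^{\pi}\sqrt\Phi\,d\omega<2\sqrt{\Phi_{\min}}$.
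\end{enumerate}
\end{theorem}
\begin{proof}
Let $\mathbf T_M(\cdot)$ denote the Toeplitz matrix with a given symbol. We use three standard facts \cite{gray}. The eigenvalues of $\C_M=\mathbf T_M(\Phi)$ lie in $[\Phi_{\min},\Phi_{\max}]$. For continuous $p$, Szeg\H{o}'s theorem gives $\frac1M\sum_jp(\xi_j)\to\overline p$. For polynomials $p$, we have $\frac1M\|p(\C_M)-\mathbf T_M(p\circ\Phi)\|^2\to0$, and uniform approximation extends this to continuous $p$. Note also that $\Delta$ does not depend on $M$.

(i) Put $q=\frac1{2\pi}\int_{-\pi}^{\pi}\sqrt\Phi\,d\omega$. By Theorem~\ref{th:high} and Szeg\H{o}'s theorem, it suffices to show $\nu\to q$. Taking $\Ga=\I$ gives $\limsup\nu\le q$. A Toeplitz matrix is a compression of a multiplication operator, so $\mathbf T_M(\sqrt\Phi)^2\preceq\C_M$. Hence $\C_M^{1/2}\succeq\mathbf T_M(\sqrt\Phi)$, and the diagonal entries of $\C_M^{1/2}$ are at least $q$. Since $F(\Ga)$ is the sum of the singular values of $\C_M^{1/2}\Ga^{1/2}$,
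\[
F(\Ga)\ge\tr\C_M^{1/2}\Ga^{1/2}\ge q\sum_m\sqrt{\gamma_m}\ge Mq\quad\text{when }\det\Ga=1 .
\]

(ii) Apply Lemma~\ref{lem:tangent} with $\xi_0=\Phi_{\min}$ and $\beta=\overline{wk^2}/\overline k$. The hypothesis says that $\beta\le2w(\xi_0)k_0$, which implies (\ref{eq:cond}). The diagonal of $\mathbf T_M(\psi\circ\Phi)$ equals $\overline\psi=0$, so $\frac1M\sum_m|\psi(\C_M)_{mm}|\to0$. At the stated threshold, $\Delta=\overline{wk}$. Lemma~\ref{lem:overlap} and Szeg\H{o}'s theorem now give $\liminf_M\Rf(D)\ge\overline{\log w}$. For any $\lambda'>\lambda$, Lemma~\ref{lem:ach} applies to $\La=\lambda'\I$ once $M$ is large, and this gives the matching upper bound.

The first sufficient condition follows as in (\ref{eq:suff}). The second follows from $\sqrt\lambda\,\beta\to q$ as $\lambda\to\infty$.
\end{proof}

\section{Comparisons}
According to \cite{wwf}, the rate $\Rk(D)$ of a single encoder that sees the whole item is (\ref{eq:wf}) with $\xi_m$ in place of $\sigma_m^2$. The derivation there combines the component answers by a logical AND. That rule need not be admissible, since a similar pair can be dissimilar in one component. The formula is nevertheless correct, as we check briefly. After the KLT, Theorem~\ref{th:sep} achieves it with the OR rule. For the converse, Lemma~\ref{lem:overlap} holds for any signature $U$. In KLT coordinates, successive use of Lemma~\ref{lem:sinh}(ii) with $\V=\X_m$ and $Q=(U,\X_{<m})$ gives $\Omega\ge\sum_m\xi_me^{-R_m}$, where the numbers $R_m=I(\X_m;U|\X_{<m})/N$ sum to $\bar H$.

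\begin{corollary}\label{cor}
Suppose that $\C$ is not diagonal. As $\Delta\to0$, the losses $\Rs-\Rk$ and $\Rf-\Rk$ converge to
\[
\ell_{\text{sep}}=\frac1M\log\frac{\prod_m\sigma_m^2}{\det\C}\qquad\text{and}\qquad\ell_{\text{flag}}=\log\frac{\nu}{(\det\C)^{1/(2M)}},
\]
respectively, and $0<\ell_{\text{flag}}<\frac12\ell_{\text{sep}}$.
\end{corollary}
\begin{proof}
For $\Delta\le\xi_{\min}$, the water level is $\tau=\Delta$ in both water-filling formulas. The limits then follow from Theorem~\ref{th:high}.

Let $\PP=(\Ga^{1/2}\C\Ga^{1/2})^{1/2}$ with $\det\Ga=1$. This matrix is not diagonal, so its eigenvalues are not all equal. At the minimizer in (\ref{eq:kappa}), the inequality of arithmetic and geometric means gives $\nu>(\det\C)^{1/(2M)}$. On the other hand, $P_{mm}^2\le(\PP^2)_{mm}=\gamma_m\sigma_m^2$, with strict inequality for some $m$. Choosing $\gamma_m$ proportional to $\sigma_m^{-2}$ gives $\nu<(\prod_m\sigma_m^2)^{1/(2M)}$.
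\end{proof}

The loss has a geometric explanation. At high rate, the best cell for reconstruction is a ball, and separate encoders can produce it. The best cell for identification is thin in the directions in which queries vary most, and its covariance is proportional to $\C^{-1}$. Separate encoders can only scale the coordinate axes, and (\ref{eq:kappa}) selects the best scaling.

\begin{exmp}\normalfont
Consider the unit-variance Gauss--Markov process with correlation coefficient $0<\rho<1$, for which $\Phi(\omega)=(1-\rho^2)/(1-2\rho\cos\omega+\rho^2)$. Let $\mathsf K(\rho)=\int_0^{\pi/2}(1-\rho^2\sin^2\theta)^{-1/2}d\theta$. Then $\kappa_\Phi=(1-\rho^2)\frac2\pi\mathsf K(\rho)$, so as $M\to\infty$,
\[
\ell_{\text{sep}}\to\log\frac1{1-\rho^2},\qquad\ell_{\text{flag}}\to\log\frac{2\mathsf K(\rho)}\pi .
\]
In bits per sample, these losses are as follows.
\begin{center}
\begin{tabular}{l|cccc}
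$\rho$ & 0.5 & 0.7 & 0.9 & 0.99\\\hline
No flag & 0.42 & 0.97 & 2.40 & 5.65\\
One flag bit per item & 0.10 & 0.23 & 0.54 & 1.10
\end{tabular}
\end{center}
As $\rho\to1$, the second loss grows only like the logarithm of the first. The exact formula of Theorem~\ref{th:mem}(ii) holds for all sufficiently small $\Delta$ when $(1+\rho)\mathsf K(\rho)<\pi$. This includes all $\rho\le0.7$.
\end{exmp}

\begin{exmp}\label{ex:counter}\normalfont
The condition in Theorem~\ref{th:circ} cannot simply be dropped. Let $M=4$, and let $\C$ be circulant with eigenvalues $8,1,\delta,1$ at the frequencies $0,\pi/2,\pi,3\pi/2$. As $\delta\to0$, the choice $\La=\I$ has
\[
e^{2r}\to36,\qquad F\to\tfrac83+\sqrt2>4.08 .
\]
The choice $\La=\operatorname{diag}(7/3,0,7/3,0)$ has
\[
e^{2r}\to\tfrac{310}9<36,\qquad F\to8\sqrt{3/31}+\sqrt{3/10}+1<4.04 .
\]
By Lemma~\ref{lem:ach}, for small $\delta$, switching off every second encoder strictly improves on (\ref{eq:circ}) at $\lambda=1$.
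\end{exmp}

\section{Conclusions}
We studied the component-based model for Gaussian similarity queries with the transform removed. Separate signatures alone gain nothing from correlation. With one jointly computed bit, we determined the rate region for two components, and the identification rate for any number of components up to $O(\Delta^2/\xi_{\min}^2)$. For every non-diagonal covariance, this bit recovers more than half, but not all, of the high-rate gain of the KLT. We also obtained exact formulas for circulant and stationary sources under explicit conditions. The exact rate at a fixed threshold for three or more components with a general covariance remains open. Example~\ref{ex:counter} shows that identical Gaussian test channels can be suboptimal there, even for a circulant source.

\end{document}
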